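\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\Sto}{\mathfrak S}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\let\epsilon\varepsilon

\title{\Large\textsc{Exploration by Optimisation Attains\\
the Optimal Polynomial-Time Regret Exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

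\begin{document}
\maketitle

\begin{abstract}
We determine the regret exponent that an efficient algorithm can guarantee in
finite adversarial partial monitoring. In every $k$-action game with $n$-round
minimax regret $\Reg_n^*$, exploration by optimisation has regret
$O(1+\sqrt{n\Reg_n^*\log(k)})$. On games of polynomial size with
$\Reg_n^*\le n^\rho$ it therefore achieves the exponent $(1+\rho)/2$. For every
$\rho\in(0,1)$ we prove that no polynomial-time algorithm achieves a smaller
exponent unless $\NP\subseteq\Ppoly$. This holds even for bandit games whose
loss matrix is written out in full. Unconditionally, the same exponent
describes the largest possible gap between stochastic and adversarial minimax
regret.
\end{abstract}

\section{Introduction}

A finite partial monitoring game is a pair of known matrices, a loss matrix
$\cL\in[0,1]^{k\times d}$ and a signal matrix $\Phi\in\Sigma^{k\times d}$. An
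adversary fixes outcomes $x_1,\ldots,x_n\in[d]$ in advance. In round $t$ the
learner picks $A_t\in[k]$ and sees $\sigma_t=\Phi_{A_tx_t}$. A game with
$\Phi=\cL$ is called a bandit game. The regret and minimax regret are
\[
\Reg_n=\max_{a\in[k]}\sum_{t=1}^n(\cL_{A_tx_t}-\cL_{ax_t})\,,\qquad
\Reg_n^*=\inf_\pi\max_{x_1,\ldots,x_n}\E[\Reg_n]\,,
\]
where the infimum ranges over all policies, however expensive to compute. We
call a randomised algorithm \emph{efficient} if it receives $\cL$, $\Phi$ and
$n$ and plays in time polynomial in $n$ and the bit length of the two matrices.

\citet{LS20} introduced an efficient algorithm, exploration by optimisation,
whose regret is controlled by the worst-case value $\opt_*(\eta)$ of a
one-round convex program. They asked whether this value is fundamental to the
difficulty of the game. We show that it marks the limit of efficient learning.
First, in every game the algorithm satisfies
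\begin{equation}\label{eq:main}
\E[\Reg_n]=O\Big(1+\sqrt{n\,\Reg_n^*\log(k)}\Big)\,,
\end{equation}
with a universal constant and no observability or non-degeneracy assumption.
The geometric mean of $n$ and $\Reg_n^*$ can be far larger than $\Reg_n^*$, so
one might expect to do better. Our main result is that no efficient algorithm
improves on \eqref{eq:main} by a factor $n^\epsilon$, at any polynomial level
of $\Reg_n^*$, unless $\NP\subseteq\Ppoly$. Table~\ref{tab:main} summarises the
results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|llll|}
\hline
\textbf{Promise on the game}&\textbf{Learner}&\textbf{Exponent}&\textbf{Ref.}\\
\hline
Minimax regret $\le n^\rho$&efficient&$(1+\rho)/2$&
Thms.~\ref{thm:upper}, \ref{thm:hard}\\
Stochastic minimax regret $\le n^\rho$&arbitrary&$(1+\rho)/2$&
Thms.~\ref{thm:upper}, \ref{thm:stoch}\\
\hline
\end{tabular}
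\caption{The best exponent of $n$ that can be guaranteed for the adversarial
regret, when $\rho\in(0,1)$ and $k,d$ are polynomial in $n$. The lower bound in
the first row assumes $\NP\not\subseteq\Ppoly$.}\label{tab:main}
\end{table}

\paragraph{Related work}
For a fixed finite game the minimax regret is $0$ or grows like $n^{1/2}$,
$n^{2/3}$ or $n$ \citep{BFPRS14}. \citet{LG21} bounded the value of the convex
program by an information ratio, and we use their duality argument.
\citet{Lat22} showed that an information ratio determines the asymptotic
exponent even with infinitely many outcomes, and that a stochastic adversary
attains it. These characterisations hold the game fixed as $n$ grows, whereas
our bounds are uniform over games.

The closest result to \eqref{eq:main} is by \citet{FRSS22}, who bound the
regret from both sides by a convexified decision-estimation coefficient. Their
lower bounds require observed losses, and involve a localised coefficient and
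the tail behaviour of the learner. Our Lemma~\ref{lem:local} is a relative of
the lower bound via the constrained coefficient of \citet{FGH23}.
Game-dependent bounds for exploration by optimisation in linear games are given
by \citet{DEC25}.

Computational lower bounds for interactive learning usually concern implicitly
described problems \citep{HK16,KLLM22,BPDS25,KP26}. For explicit concept
classes, \citet{MR17} show that the Littlestone dimension is hard to
approximate, but there the halving algorithm already has a logarithmic mistake
bound. Hardness of computing the value of a game also need not make it hard to
play. With graph feedback the regret depends on the independence number, which
is hard to approximate, and yet efficient algorithms adapt to it
\citep{KNVM14}.

\paragraph{Approach}
For the upper bound we run optimal policies for horizons $1,2,4,\ldots$ against
a reference distribution. Each yields an action distribution that is good near
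the reference. Linearity of the losses lets us chain these into a solution of
the convex program.

For the lower bound we build a game with $M$ phases, in any one of which a
hidden hypothesis may become profitable. Checking the current phase costs $T$,
so the regret is about $\min(MT,n/M)=\sqrt{nT}$ when $n=M^2T$. A learner that
knows certain keys can instead check future phases for free, and has regret
about $T$. The keys are written in the game: they index the only graphs in a
long list that have large independent sets. The adversary needs such a set to
make a phase expensive, so it cannot change the keys. An efficient learner
cannot read them until they have expired. The keys are arranged in a tree, as
in forward-secure encryption \citep{CHK03}, which makes the bound tight for
small $\rho$ too.

\section{Notation and concepts}

Let $\cP$ and $\cD$ be the probability simplices over actions and outcomes. We
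write $e_i$ for standard basis vectors, and logarithms are natural.

\paragraph{Stochastic regret}
For $p\in\cP$ and $\nu\in\cD$ put $V(\nu)=\min_ae_a^\top\cL\nu$ and
$\Delta(p,\nu)=p^\top\cL\nu-V(\nu)\ge0$. Let $\bbP_\nu$ and $\E_\nu$ refer to
outcomes drawn independently from $\nu$. The stochastic minimax regret is
\[
\Sto_n=\min_\pi\max_{\nu\in\cD}\E_\nu\Big[\sum_{t=1}^n\Delta(e_{A_t},\nu)\Big]\,.
\]
The minimum exists by compactness. Clearly $\Sto_n\le\Reg_n^*$, and
$\Sto_m\le\min(m,\Sto_n)$ for $m\le n$. Call $m$ dyadic if
$m\in\{1,2,4,\ldots\}$. Splitting the following sum at $m=\Sto_n$ gives
\begin{equation}\label{eq:W}
W_n:=\sum_{m\le n\text{ dyadic}}\frac{\Sto_m^2}{m}\le4\Sto_n\le4\Reg_n^*\,.
\end{equation}

\paragraph{Information}
Let $\Phi_a\nu$ be the law of $\Phi_{ax}$ when $x\sim\nu$, and define
\[
H_a(\nu,\mu)=\sum_\sigma\Big(\sqrt{\Phi_a\nu(\sigma)}-\sqrt{\Phi_a\mu(\sigma)}\Big)^2\,,
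\qquad H_p=\sum_ap_aH_a\,.
\]
The squared Hellinger distance $H_a$ is convex in $\nu$ and is at most the
relative entropy between the two laws.

\section{Exploration by optimisation}

Given $\eta>0$ and a fully supported $q\in\cP$, define for $p\in\cP$ and
$G:[k]\times\Sigma\to\R^k$
\[
F(p,G;c,x)=(p-e_c)^\top\cL e_x+\sum_{a}G(a,\Phi_{ax})_c
+\frac1\eta\sum_ap_a\Big(\big\langle q,e^{-\eta G(a,\Phi_{ax})/p_a}\big\rangle-1\Big)\,.
\]
After cancelling terms, $\max_{c,x}F$ is $\eta$ times the objective of
\citet{LS20}, with all actions admitted as comparators. We minimise it over a
bounded set. Let $\theta=1/(2n(1+(2+\log k)/\eta))$ and consider
\begin{equation}\label{eq:opt}
\begin{aligned}
&\text{minimise}&&\max_{c\in[k],\,x\in[d]}F(p,G;c,x)\\
&\text{subject to}&&p_a\ge\theta/k\quad\text{and}\quad
\theta\le e^{-\eta G(a,\sigma)_c/p_a}\le1/q_c\quad\text{for all }a,\sigma,c\,.
\end{aligned}
\end{equation}
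The learning rate is tuned by halving, so the algorithm need not know the
minimax regret.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Set $\eta=\log(k)$ and let $q$ be uniform.
In each round $t=1,\ldots,n$:
\begin{enumerate}
\item Solve \eqref{eq:opt} to accuracy $1/(2n)$, obtaining $(P_t,G_t)$. If the
value attained exceeds $2\log(k)/(\eta n)$, then halve $\eta$, reset $q$ to
uniform and repeat this step.
\item Sample $A_t\sim P_t$ and let $\hat y_t=G_t(A_t,\sigma_t)/P_{tA_t}$.
\item Multiply each $q_c$ by $\exp(-\eta\hat y_{tc})$ and normalise.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
Algorithm 1 is efficient. For every game with $k\ge3$ and every $n\ge\log(k)$,
\[
\E[\Reg_n]\le4+2^{23}\sqrt{nW_n\log(k)}\le4+2^{24}\sqrt{n\,\Sto_n\log(k)}\,.
\]
\end{theorem}

We have not optimised the constants. The main step is the following bound,
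proved in Section~\ref{sec:value}.

\begin{proposition}\label{prop:value}
Let $m\le n$ be dyadic and $2^{19}\eta\sqrt{2mW_n}\le1$. Then for every $q$ the
value of \eqref{eq:opt} is at most $23\sqrt{W_n/m}+1/(2n)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $m$ be the largest dyadic number with $m\le n/\log(k)$, and let
$\eta_*=2^{-19}(2mW_n)^{-1/2}\in(0,\infty]$. If $\eta\le\eta_*$, then
$23\sqrt{W_n/m}\le1/(2\eta m)\le\log(k)/(\eta n)$. Also
$1/n\le\log(k)/(\eta n)$ throughout. By Proposition~\ref{prop:value} no halving
occurs once $\eta\le\eta_*$, so $\eta$ never falls below
$\eta_0=\min(\log(k),\eta_*/2)$.

Let $c$ be the best action in hindsight and $Q_t$ the weights used in round
$t$. Summing over the rounds that share a learning rate $\eta$,
\[
-\log(k)-\eta\sum_t\hat y_{tc}\le\sum_t\log\ip{Q_t,e^{-\eta\hat y_t}}
\le\sum_t\big(\ip{Q_t,e^{-\eta\hat y_t}}-1\big)\,.
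\]
So the variables $Z_t=\hat y_{tc}+(\ip{Q_t,e^{-\eta\hat y_t}}-1)/\eta$ sum to
at least $-\log(k)/\eta$ over these rounds, and to at least $-2\log(k)/\eta_0$
over all rounds. The conditional mean of $\cL_{A_tx_t}-\cL_{cx_t}+Z_t$ is
$F(P_t,G_t;c,x_t)\le2\log(k)/(\eta_0n)$. Hence $\E[\Reg_n]\le4\log(k)/\eta_0$,
which gives the first bound. The second follows from \eqref{eq:W}. The running
time is treated in Appendix~\ref{app:time}.
\end{proof}

\section{Bounding the optimisation problem}\label{sec:value}

Fix $\mu\in\cD$. For dyadic $m$ take a policy attaining $\Sto_m$, let
$\hat P=\frac1m\sum_{t\le m}e_{A_t}$, and define
\[
p_m=\E_\mu[\hat P]\,,\qquad
\cN_m=\{\nu\in\cD:mH_{p_m}(\nu,\mu)\le2^{-12}\}\,,\qquad
\epsilon_m=22\,\Sto_m/m\,.
\]
Then $\Delta(p_m,\mu)\le\Sto_m/m$, and $\cN_m$ is a convex set containing
$\mu$.

\begin{lemma}\label{lem:local}
There is an $r_m\in\cP$ with $\Delta(r_m,\nu)\le\epsilon_m$ for all
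$\nu\in\cN_m$.
\end{lemma}

\begin{proof}
Let $\delta=8\Sto_m/m$. Markov's inequality and Lemma~\ref{lem:change} in the
appendix give
\begin{equation}\label{eq:quantile}
\bbP_\mu(\Delta(\hat P,\nu)>\delta)\le\bbP_\nu(\Delta(\hat P,\nu)>\delta)+1/8\le1/4
\qquad\text{for all }\nu\in\cN_m\,.
\end{equation}
For a finitely supported distribution $\xi$ on $\cN_m$ with mean $\bar\xi$, put
\[
\gap(\xi)=\min_{p\in\cP}\int\Delta(p,\nu)\,d\xi(\nu)=V(\bar\xi)-\int V\,d\xi\,,
\]
and let $g\le1$ be the supremum over $\xi$. By \eqref{eq:quantile}, any two
points of $\cN_m$ share a $p$ with $\Delta\le\delta$ at both. So two-point
distributions have gap at most $\delta$.

For general $\xi$, averaging \eqref{eq:quantile} gives a $p$ for which
$\{\nu:\Delta(p,\nu)\le\delta\}$ has $\xi$-mass $\beta\ge3/4$. If $\beta=1$,
then $\gap(\xi)\le\delta$. Otherwise let $\xi_1$ and $\xi_2$ be the conditional
laws on this set and its complement. Then
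\[
\gap(\xi)=\big[V(\bar\xi)-\beta V(\bar\xi_1)-(1-\beta)V(\bar\xi_2)\big]
+\beta\gap(\xi_1)+(1-\beta)\gap(\xi_2)\,.
\]
Since $\bar\xi_1,\bar\xi_2\in\cN_m$, the bracket is a two-point gap. Therefore
$g\le2\delta+g/4$, and $g\le8\delta/3\le\epsilon_m$. By the minimax theorem,
$g=\min_p\sup_{\nu\in\cN_m}\Delta(p,\nu)$.
\end{proof}

We take $r_1=p_1$, which satisfies $\Delta(r_1,\nu)\le\Sto_1$ on all of $\cD$.
The next lemma extends the guarantee for $r_m$ to all of $\cD$.

\begin{lemma}\label{lem:chain}
For all dyadic $m$ and all $\nu\in\cD$,
\[
\Delta(r_m,\nu)\le\epsilon_m+2^{19}\sum_{l\le m\text{ dyadic}}\Sto_lH_{p_l}(\nu,\mu)\,.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. The claim holds if $m=1$ or $\nu\in\cN_m$. Otherwise
$s=2^{-12}/(mH_{p_m}(\nu,\mu))<1$, and by convexity $\nu_s=(1-s)\mu+s\nu$ lies
in $\cN_m$. The function $f=\Delta(r_m,\cdot)-\Delta(r_{m/2},\cdot)$ is linear,
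with $f(\nu_s)\le\epsilon_m$ and $f(\mu)\ge-\epsilon_{m/2}\ge-2\epsilon_m$.
Hence $f(\nu)\le3\epsilon_m/s$ and
\[
f(\nu)+\epsilon_{m/2}\le5\epsilon_m/s\le2^{19}\Sto_mH_{p_m}(\nu,\mu)\,.
\]
Now add the induction hypothesis for $\Delta(r_{m/2},\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
The constraints in \eqref{eq:opt} define a polytope on which $F$ is convex. By
the minimax theorem it suffices, for each joint law of $(c,x)$, to find a
feasible $(p,G)$ for which $\E[F(p,G;c,x)]$ obeys the bound.

Let $\mu$ be the law of $x$ and $\nu_c$ its law given $c$. Let $I_a\le\log(k)$
be the mutual information between $c$ and $\Phi_{ax}$, and put
$I(p)=\sum_ap_aI_a\ge\E[H_p(\nu_c,\mu)]$. All sums over $l$ below are over
dyadic $l\le m$. By Cauchy--Schwarz, $\sum_l\Sto_l\le\sqrt{2mW_n}$. We may
therefore form the mixture $p^\circ$ that gives weight $2^{19}\eta\Sto_l$ to
each $p_l$ and the remaining weight to an optimal action for $\mu$. It
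satisfies
\[
\Delta(p^\circ,\mu)\le2^{19}\eta W_n\le\sqrt{W_n/m}\,,\qquad
I(p^\circ)\ge2^{19}\eta\sum_l\Sto_lI(p_l)\,.
\]
Using $V(\mu)\le r_m^\top\cL\mu$, Lemma~\ref{lem:chain} and
$\epsilon_m\le22\sqrt{W_n/m}$,
\begin{equation}\label{eq:ratio}
\E\big[(p^\circ-e_c)^\top\cL e_x\big]\le\Delta(p^\circ,\mu)+\E[\Delta(r_m,\nu_c)]
\le23\sqrt{W_n/m}+I(p^\circ)/\eta\,.
\end{equation}
Let $p_a=(1-\theta)p^\circ_a+\theta/k$. Following \citet{LG21}, define $G$
through the posterior:
\[
e^{-\eta G(a,\sigma)_c/p_a}=(1-\theta)\frac{\bbP(c\mid\Phi_{ax}=\sigma)}{q_c}+\theta\,,
\]
where the posterior is taken to be $q$ on null events. The pair $(p,G)$ is
feasible and the last term of $F$ vanishes. Since $\log(1-\theta)\ge-2\theta$
and the relative entropy between the law of $c$ and $q$ is non-negative,
\[
\E\Big[\sum_aG(a,\Phi_{ax})_c\Big]\le\frac{2\theta-I(p)}\eta
\le\frac{\theta(2+\log k)-I(p^\circ)}\eta\,.
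\]
Replacing $p^\circ$ by $p$ raises the left side of \eqref{eq:ratio} by at most
$\theta$. The terms involving $\theta$ sum to $1/(2n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:hard}
Assume $\NP\not\subseteq\Ppoly$, and let $\rho\in(0,1)$ and $\epsilon>0$. There
is a constant $C$ such that the following holds for every efficient algorithm
and infinitely many $n$. There is a bandit game with $k,d\le n^C$ and
$\Reg_n^*\le n^\rho$, and a sequence of outcomes on which the algorithm has
\[
\E[\Reg_n]\ge n^{(1+\rho)/2-\epsilon}\,.
\]
\end{theorem}

\begin{theorem}\label{thm:stoch}
Let $\rho\in(0,1)$ and $\epsilon>0$. There is a constant $C$ such that for
infinitely many $n$ some bandit game with $k,d\le n^C$ has $\Sto_n\le n^\rho$
and $\Reg_n^*\ge n^{(1+\rho)/2-\epsilon}$.
\end{theorem}

Both theorems use the same construction. Fix integers $D,E\ge1$. Throughout,
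$N$ is sufficiently large in terms of $D$ and $E$, and
\[
M=N^D\,,\qquad T=N^E\,,\qquad n=M^2T\,,\qquad J=nN\,,\qquad K=2(E+2D+1)\,.
\]
A \emph{phase} is a string $\varphi\in[N]^D$. Phases are ordered
lexicographically, and a \emph{node} is a non-empty prefix of a phase. A
\emph{context} is a pair $s=(\varphi,j)$ with $j\in[J]^D$. A \emph{hypothesis}
is a pair $h=(s',v)$ with $s'$ a context and $v\in[N]^K$. The game is specified
by a family of simple graphs $\Gamma_s$ on $[N]$, one for each context.

\paragraph{Outcomes}
An outcome consists of a context $s=(\varphi,j)$, a hidden hypothesis
$h=((\varphi',j'),v)$, a decoy $u\in[N]^K$ and a ticket
$\xi=(\xi_0,\ldots,\xi_K)\in[T]\times[N]^K$. Only two kinds are allowed:
\begin{itemize}
\item \emph{dormant} outcomes, with $\varphi<\varphi'$;
\item \emph{active} outcomes, with $s=(\varphi',j')$ and $u_i$ not adjacent to
$v_i$ in $\Gamma_s$ for every $i\in[K]$.
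\end{itemize}

\paragraph{Actions}
An action consists of
\begin{itemize}
\item two hypotheses, the \emph{bet} $b$ and the \emph{guess} $g$;
\item a \emph{stake} $y\in\{i/(5n):0\le i\le n\}$;
\item a \emph{probe} $(w,\kappa)$, where $w$ is a node and $\kappa\in[J]$;
\item a \emph{threshold} $\vartheta$, which is a phase or $\infty$;
\item a ticket $\omega\in[T]\times[N]^K$.
\end{itemize}

\paragraph{Signals}
There is an \emph{audit} if $\varphi\ge\vartheta$. It \emph{succeeds} if the
outcome is active and $\omega_0=\xi_0$. There is a \emph{hit} if at least one
of the following holds:
\begin{itemize}
\item $h\in\{b,g\}$;
\item an audit succeeds;
\item $w$ is a prefix of $\varphi'$ but not of $\varphi$, and $\kappa=j'_{|w|}$.
\end{itemize}
The signal reveals $h$ if there is a hit. It always contains $s$, whether an
audit succeeded, and a \emph{display} $\hat u\in[N]^K$. Here $\hat u_i=v_i$ if
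the outcome is active and $\omega_i=\xi_i$, and $\hat u_i=u_i$ otherwise.

\paragraph{Losses}
Let $\psi(y,z)=yz-y^2z^2$, which we call the gain. The loss is
\[
\frac14+\frac14\mathbf 1(\text{audit})-\psi(y,z)\,,\qquad\text{where }
z=\begin{cases}
N^{-2}&\text{if $b=h$ and the outcome is active}\,;\\
0&\text{if $b=h$ and the outcome is dormant}\,;\\
-1&\text{if $b\ne h$}\,.
\end{cases}
\]
The loss lies in $[0,3/4]$, is a multiple of $\delta=1/(100n^2N^4)$, and is
determined by the action and the signal. Number the signals, and add to each
loss $\delta/(2|\Sigma|)$ times the number of its signal. Given the action, the
new loss and the signal determine each other, so we obtain a bandit game with
the same information. Regrets change by at most one, and we calculate with the
original losses. Both matrices can be written down in time polynomial in $N$.

\paragraph{Keys}
A \emph{key assignment} is a map $\key$ from nodes to $[J]$. It \emph{marks}
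one context for each phase, namely $(\varphi,j)$ with
$j_i=\key(\varphi_1\cdots\varphi_i)$. Call a graph \emph{open} if its
independence number is at least $\sqrt N$, and \emph{closed} if it is at most
$N^{1/K}$.

\begin{proposition}\label{prop:informed}
(a) If for some key assignment every unmarked context has a closed graph, then
$\Reg_n^*\le NT$. (b) For every family of graphs, $\Sto_n\le NT$.
\end{proposition}

\paragraph{The adversary}
Suppose we are given a key assignment and, for each marked $s$, an independent
set $I_s$ of $\Gamma_s$ with $|I_s|\ge\sqrt N$. The adversary draws a target
phase, which is the last phase with probability $1/2$ and is otherwise uniform
on the remaining phases. Let $s^*$ be its marked context. The adversary draws
$v$ uniformly from $I_{s^*}^K$ and hides $h=(s^*,v)$ in every round. It plays
the marked contexts in increasing order, for $MT$ rounds each, and stays at
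$s^*$ once it arrives there.

Tickets and decoys are drawn afresh each round, with uniform tickets. In
dormant rounds $u$ is uniform on $I_s^K$. In active rounds the $u_i$ are
independent, with laws $\mu_i$ chosen so that
$\frac1N\delta_{v_i}+(1-\frac1N)\mu_i$ is uniform on $I_s$. This is possible
because $|I_s|\le N$. The adversary makes no use of the unmarked graphs.

Betting on $h$ with stake $1/5$ and no audit is optimal in every round. Let
$X\ge0$ be the learner's total loss in excess of this action, so that
$\Reg_n\ge X-1$ in the bandit game.

\begin{proposition}\label{prop:uninformed}
Suppose all graphs are open and fix a set $I_s$ as above for every context. If
the key assignment is uniformly random, then every policy has
$\bbP(X\ge MT/(6N^2))\ge1/5$.
\end{proposition}

The two propositions are proved in Sections~\ref{sec:informed}
and~\ref{sec:uninformed}.

\begin{proof}[Proof of Theorems~\ref{thm:hard} and~\ref{thm:stoch}]
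Take a large integer $\ell\ge5/\epsilon$. Choose $E$ of the same parity with
$\rho\ell-3<E\le\rho\ell-1$, and let $D=(\ell-E)/2$. Then $n=N^\ell$ and
\[
NT\le n^\rho\,,\qquad MT/N^3\ge n^{(1+\rho)/2-\epsilon}\,.
\]
Theorem~\ref{thm:stoch} follows from Propositions~\ref{prop:informed}(b)
and~\ref{prop:uninformed} by taking all graphs to be edgeless.

For Theorem~\ref{thm:hard}, fix an efficient algorithm and a large constant
$c$. For infinitely many $N$, Lemma~\ref{lem:graphs} in the appendix provides
laws $\mathcal O$ on open graphs and $\mathcal C$ on closed graphs that
circuits of size $N^c$ cannot tell apart. Consider two experiments. In both,
the key assignment is uniform and the marked graphs are drawn independently
from $\mathcal O$. The unmarked graphs are drawn independently from
$\mathcal O$ in the first experiment and from $\mathcal C$ in the second. The
algorithm receives the resulting game and plays against the adversary above,
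with $I_s$ the lexicographically first maximum independent set.

Let $\mathcal E$ be the event $X\ge MT/(6N^2)$. In the first experiment the
game is independent of the keys, so $\mathcal E$ has probability at least $1/5$
by Proposition~\ref{prop:uninformed}. Suppose its probability in the second is
below $1/10$. Switch the law of the unmarked graphs from $\mathcal O$ to
$\mathcal C$ one context at a time. Some switch lowers the probability by at
least $1/(10MJ^D)$. By averaging we may preserve this difference while fixing
the keys, all other graphs, the outcome sequence and the algorithm's coins.
What remains is a circuit that reads one graph, builds the game, simulates the
algorithm and tests $\mathcal E$. Its size is bounded by a polynomial in $N$
that does not depend on $c$, which contradicts Lemma~\ref{lem:graphs} when $c$
is large.

Hence $\E[X]\ge MT/(60N^2)$ in the second experiment. For some game and outcome
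sequence in its support, $\E[\Reg_n]\ge MT/(60N^2)-1\ge MT/N^3$. By
Proposition~\ref{prop:informed}(a), this game has $\Reg_n^*\le NT$.
\end{proof}

\section{Learning with the keys}\label{sec:informed}

This section proves Proposition~\ref{prop:informed}. The outcome sequence is
now arbitrary, so contexts may be interleaved and the hidden hypothesis may
change. Let $\lambda=T\sqrt N$ and $\Lambda=1+\log(n)$. The policies for parts
(a) and (b) are nearly the same. In part (b) every context is treated as
marked and the probe is arbitrary.

\paragraph{The policy}
Round $t$ uses fresh randomness and a uniform ticket $\omega$. Any choice left
undefined below is arbitrary.
\begin{itemize}
\item \emph{Audit.} Draw the threshold so that
$\bbP(\vartheta\le\varphi)=\min(1,\lambda/c_t(\varphi))$ for each phase
$\varphi$. In part (a), $c_t(\varphi)=t$. In part (b), $c_t(\varphi)$ is one
plus the number of earlier rounds with phase at least $\varphi$. Both are
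non-increasing in $\varphi$, so such a threshold exists.

\item \emph{Probe.} Draw $i\in[D]$ uniformly. Let $w$ consist of the first
$i-1$ digits of the previous round's phase followed by a uniform digit. Use the
probe $(w,\key(w))$.

\item \emph{Lists.} Each context $s$ seen so far has a list. If $s$ is marked,
the list contains the hypotheses revealed by successful audits in context $s$.
If $s$ is unmarked, let $U_i$ be the set of vertices displayed in coordinate
$i$ in at least a $1/(4N)$ fraction of the earlier rounds with context $s$. The
list contains all $(s,v)$ such that each $v_i$ is an isolated vertex of the
subgraph of $\Gamma_s$ induced by $U_i$.

\item \emph{Guess.} Rank the earlier rounds in decreasing order of phase.
Select rank $i$ with probability $1/(i\Lambda)$, and guess uniformly from the
list of that round's context.

\item \emph{Bet.} Bet on a hypothesis with the most hits so far.

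\item \emph{Stake.} Keep weights on the stakes. Initially, and whenever the bet
changes, set them to $1-1/n$ on zero and $1/n^2$ on each other stake. Play the
stake nearest to the weighted mean. Then multiply the weight of each $y$ by
$e^{\psi(y,z)}$, using the observed value of $z$.
\end{itemize}
The last rule is a version of the universal portfolio of \citet{Cov91}.

Fix the outcome sequence and a hypothesis $h^*=(s^*,v)$ with phase $\varphi^*$.
A round is \emph{foreign} if its hidden hypothesis is not $h^*$. We reserve the
words active and dormant for the other rounds. Let $\alpha_t$ and $\beta_t$
count the active and foreign rounds up to time $t$. Call $t$ \emph{ripe} if
$\alpha_t\ge TN^2$ and $\beta_t\le\alpha_t/N^2$.

\begin{lemma}\label{lem:hits}
If $t$ is ripe, then with probability $1-\exp(-\Omega(\sqrt N))$ the hypothesis
$h^*$ has more than $\alpha_t/N^2$ hits in the first $t$ rounds. The implied
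constant depends only on $D$ and $E$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_t$ and $\beta=\beta_t$. `With high probability' refers to
the bound in the statement, and each use follows from Chernoff's inequality and
a union bound over polynomially many events.

\emph{Case 1: we are in part (a), $s^*$ is marked and $t\ge3(D+1)\alpha$.}
There are $3\alpha$ disjoint blocks of $D+1$ consecutive rounds. As
$\alpha+\beta\le2\alpha$, at least $\alpha$ of them are entirely dormant. In a
dormant round, the longest common prefix of the phase and $\varphi^*$ has
length in $\{0,\ldots,D-1\}$. So each such block has two consecutive rounds
where this length is first $i$ and then at most $i$. In the second of these
rounds the policy probes the prefix of $\varphi^*$ of length $i+1$ with
probability $1/(DN)$. This is a hit, because $s^*$ is marked. With high
probability there are at least $\alpha/(2DN)>\alpha/N^2$ hits.

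\emph{Case 2: otherwise.}
Call the first $\lceil\alpha/2\rceil$ active rounds early, and the other active
rounds up to time $t$ late. We claim that with high probability, in every late
round, the list of $s^*$ contains $h^*$ and has at most $N$ entries. Note that
every round with phase at least $\varphi^*$ is active or foreign.

Suppose $s^*$ is unmarked. The isolated vertices of an induced subgraph form an
independent set, so the list has at most $(N^{1/K})^K=N$ entries. Consider a
late round preceded by $\alpha'\ge\alpha/2$ active rounds. Context $s^*$ has
occurred between $\alpha'$ and $2\alpha'$ times. With high probability $v_i$
was displayed in coordinate $i$ in at least $\alpha'/(2N)$ of these rounds, so
$v_i\in U_i$. Neighbours of $v_i$ are displayed there only in foreign rounds,
which make up a fraction at most $\beta/\alpha'\le2/N^2<1/(4N)$. So $v_i$ is
isolated in $U_i$, and $h^*$ is on the list.

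Suppose $s^*$ is marked. In every active round $t'\le t$ we have
$c_{t'}(\varphi^*)\le3(D+1)\alpha$. In part (a) this is because Case 1 fails,
and in part (b) because $c_{t'}(\varphi^*)\le\alpha+\beta$. Audits in different
rounds succeed independently. The expected number of successes in early rounds
is at least
\[
\frac\alpha{2T}\min\Big(1,\frac\lambda{3(D+1)\alpha}\Big)\ge\frac{\sqrt N}{6(D+1)}\,,
\]
so with high probability one occurs and puts $h^*$ on the list. The $i$th round
with context $s^*$ is audited with probability at most $\lambda/i$. So the
total number of successes in this context has mean at most $\Lambda\sqrt N$,
and is at most $N$ with high probability. This proves the claim.

In a late round, the $\alpha'$ earlier active rounds all have rank at most
$\alpha'+\beta\le2\alpha'$. One of them is selected with probability at least
$1/(2\Lambda)$. Whenever the list is as claimed, the guess therefore equals
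$h^*$ with conditional probability at least $1/(2\Lambda N)$. There are at
least $\alpha/3$ late rounds, so with high probability there are at least
$\alpha/(12\Lambda N)>\alpha/N^2$ hits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:informed}]
For a fixed outcome sequence, some best action never audits. Let $h^*$ be its
bet and $y^*$ its stake. Any other hypothesis has at most $\beta_t$ hits by
time $t$. By Lemma~\ref{lem:hits}, with probability at least $1-1/n$ the policy
bets on $h^*$ in the round after every ripe time. Suppose this happens, and let
$\tau$ be the last round in which the bet is not $h^*$, or zero if there is
none. If $\tau\ge1$, then $\tau-1$ is not ripe, so
$\alpha_{\tau-1}/N^2-\beta_{\tau-1}\le T$. As $\psi(y,z)\le yz$, the best
action gains at most $(T+1)/5$ in the first $\tau$ rounds.

The function $y\mapsto e^{\psi(y,z)}$ is concave on $[0,1/5]$, since its second
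derivative is $e^\psi z^2((1-2yz)^2-2)$ and $|yz|\le1/5$. Consider a maximal
interval on which the bet is constant, and let $\bar y_t$ be the weighted mean
stake. By Jensen's inequality and telescoping,
\[
\sum_t\psi(\bar y_t,z_t)\ge
\max\Big\{\log(1-1/n),\ \sum_t\psi(y^*,z_t)-2\log(n)\Big\}\,.
\]
Use the second bound on $(\tau,n]$ and the first on the at most $n$ other
intervals. Rounding the stakes costs at most one in total. The failure event
and the conversion to a bandit game each cost at most one. Therefore
\[
\E[\Reg_n]\le\tfrac14\E[\text{number of audits}]+(T+1)/5+2\log(n)+5\,.
\]

In part (a) the expected number of audits is at most $\lambda\Lambda$. In part
(b) the outcomes are independent and identically distributed. Let $\varphi_t$
be the phase of round $t$. Then $c_t(\varphi_t)$ is at least the rank of round
$t$ among the first $t$ rounds in decreasing order of phase, with ties broken
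at random. This rank is uniform on $[t]$, so
$\E[1/c_t(\varphi_t)]\le\Lambda/t$, and the expected number of audits is at
most $\lambda\Lambda^2$. In both cases the regret is at most $NT$ for large
$N$.
\end{proof}

\section{Learning without the keys}\label{sec:uninformed}

\begin{proof}[Proof of Proposition~\ref{prop:uninformed}]
Condition on the keys, the target, $v$, the past and the current action. The
display is then uniform on $I_s^K$, and the event $\omega_0=\xi_0$ is
independent of it and has probability $1/T$. We may therefore generate the
interaction as follows.

First draw the keys and a \emph{null run}. In this run the policy is shown all
$M$ marked contexts in order, for $MT$ rounds each, with uniform displays and
no hits. Then draw the target, the vector $v$ and the indicators of
$\omega_0=\xi_0$, which given the keys are independent of the null run. The
real interaction follows the null run until the first hit or until $MT$ rounds
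of the target phase have passed.

We bound the probability that a bet, guess or probe of the null run produces a
hit in this period. Each bet or guess equals $h$ with probability at most
$N^{-K/2}=1/(nN)$. A probe in phase $\varphi$ can hit only if $w$ is a prefix
of the target but not of $\varphi$, and $\kappa=\key(w)$. The phases with
prefix $w$ form an interval that contains the target and excludes $\varphi$, so
they all come after $\varphi$. Thus $\key(w)$ is independent of the null run so
far, and the probe hits with probability at most $1/J=1/(nN)$. Altogether the
probability is at most $3/N$.

Let $Z$ be the number of audits in the first $M-1$ phases of the null run, and
consider two events:
\begin{enumerate}
\item[(i)] the target is the last phase and $Z>(M-1)T/2$;
\item[(ii)] the target is not the last phase, and no audit of the null run in
the target phase has $\omega_0=\xi_0$.
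\end{enumerate}
Condition on the null run. If $Z>(M-1)T/2$, then (i) has probability $1/2$.
Otherwise (ii) has probability at least $\frac12(1-Z/((M-1)T))\ge1/4$. So with
probability at least $1/4-3/N\ge1/5$, one of the two events occurs and no bet,
guess or probe hits.

In case (i) the learner then pays for $Z$ audits, so $X\ge(M-1)T/8$. In case
(ii) it fails to bet on $h$ in $MT$ active rounds. Each such round costs at
least $\psi(1/5,N^{-2})\ge1/(6N^2)$. In both cases $X\ge MT/(6N^2)$.
\end{proof}

\section{Discussion}

Among efficient algorithms, exploration by optimisation has the best possible
regret exponent as a function of the minimax exponent, assuming
$\NP\not\subseteq\Ppoly$. The lower bound applies whatever potential, estimator
or amount of lookahead is used, provided it can be computed in polynomial time.
The optimality is in the worst case over games, and other algorithms may do
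better on particular games.

\paragraph{When efficiency is free}
Suppose $\Sto_m\le Bm^\gamma$ for all $m\le n$. If $\gamma>1/2$, then
Theorem~\ref{thm:upper} gives regret $O_\gamma(1+Bn^\gamma\sqrt{\log k})$, and
for $\gamma=1/2$ there is an extra factor $\sqrt{\log n}$. More generally, when
$k$ is polynomial in $n$, a polynomial loss requires $\Sto_m/\sqrt m$ to be
polynomially larger than $\Reg_n^*/\sqrt n$ at some earlier horizon $m$. The
asymptotic classification does not detect such behaviour.

\paragraph{Approximation ratio}
Since $W_n\le2\Sto_n^2$, the regret of Algorithm 1 is
$O(1+\Reg_n^*\sqrt{n\log k})$. Taking $\rho$ small in Theorem~\ref{thm:hard}
shows that no efficient algorithm is always within a factor $n^{1/2-\epsilon}$
of the minimax regret.

\paragraph{The size of the game}
Our hard games have more actions than rounds, by a polynomial whose degree
depends on $\epsilon$. It would be interesting to find the optimal exponent
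under a prescribed bound on $\log(k)/\log(n)$.

\paragraph{Uniform assumptions}
The circuit in the proof of Theorem~\ref{thm:hard} has the adversary's
independent sets wired into it, which is why the assumption is non-uniform. We
do not know whether $\NP\not\subseteq\mathsf{BPP}$ suffices.

\appendix

\section{Running time}\label{app:time}

The constraints on $G$ in \eqref{eq:opt} are the linear inequalities
\[
-p_a\log(1/q_c)\le\eta G(a,\sigma)_c\le p_a\log(1/\theta)\,.
\]
Since $W_n\le4n$, both $1/\eta$ and $1/\theta$ stay polynomially bounded, and
there are only logarithmically many halvings. The normalising constant in the
update is at most $k$, so each round multiplies $q_c$ by at least $\theta/k$.
Hence $\log(1/q_c)\le n\log(k/\theta)$. The feasible polytope therefore has
polynomial diameter, and within its affine hull it contains a ball of
inverse-polynomial radius. On it $q_ce^{-\eta G(a,\sigma)_c/p_a}\le1$, so $F$
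and its gradient are polynomially bounded. The objective is a maximum of $kd$
explicit convex functions, and the ellipsoid method minimises it to accuracy
$1/(2n)$ in polynomial time.

\section{Technical lemmas}

The first lemma is a standard change of measure for adaptive experiments.

\begin{lemma}\label{lem:change}
Fix an $m$-round policy and let $p=\E_\mu[\frac1m\sum_te_{A_t}]$. If
$mH_p(\nu,\mu)\le2^{-12}$, then $\bbP_\mu(\mathcal E)\le\bbP_\nu(\mathcal E)+1/8$
for every event $\mathcal E$ determined by the actions and signals.
\end{lemma}

\begin{proof}
Fix the policy's random seed. Stop the interaction just before it plays an
action that would take $\sum_tH_{A_t}(\nu,\mu)$ above a budget $B\le1$. We show
by induction on the number of rounds that the two laws of the stopped history
have Hellinger affinity at least $1-B/2$. If the first action has $H_a=h\le B$,
then the affinity is at least $(1-h/2)(1-(B-h)/2)\ge1-B/2$, as required. Their
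total variation distance is therefore at most $\sqrt B$. Average over the seed,
and bound the probability of stopping under $\mu$ by Markov's inequality. This
gives
\[
\bbP_\mu(\mathcal E)\le\bbP_\nu(\mathcal E)+\sqrt B+mH_p(\nu,\mu)/B\,.
\]
Now take $B=2^{-8}$.
\end{proof}

The second lemma is the usual minimax passage from worst-case to distributional
hardness. It uses the theorem of \citet{Zuc07}, building on \citet{Has99}: for
every $\delta>0$ it is $\NP$-hard to approximate the independence number of an
$N$-vertex graph within a factor $N^{1-\delta}$.

\begin{lemma}\label{lem:graphs}
Assume $\NP\not\subseteq\Ppoly$ and fix $K>2$ and $c>0$. For infinitely many
$N$ there are laws $\mathcal O$ on open graphs and $\mathcal C$ on closed
graphs such that every Boolean circuit $f$ of size at most $N^c$ satisfies
$\E_{\mathcal O}[f]-\E_{\mathcal C}[f]\le N^{-c}$.
\end{lemma}

\begin{proof}
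Suppose this fails for all large $N$. Consider the zero-sum game in which one
player picks $f$, the other picks an open $\Gamma$ and a closed $\Gamma'$, and
the payoff is $f(\Gamma)-f(\Gamma')$. Its value is at least $N^{-c}$. So there
is a random circuit whose acceptance probability on every open graph exceeds
that on every closed graph by at least $N^{-c}$. By Hoeffding's inequality and
a union bound over at most $2^{N^2}$ graphs, some $O(N^{2c+2})$ samples
estimate all these probabilities to within $N^{-c}/3$. Thresholding their
average gives a circuit of polynomial size that accepts all open graphs and
rejects all closed ones. Reporting $N^{1/K}$ on acceptance and $1$ on rejection
approximates the independence number of every graph within a factor
$N^{1-1/K}$. Hence $\NP\subseteq\Ppoly$.
\end{proof}

\end{document}
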